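# An exact transfer principle between the Wigner and free Poisson chaoses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourguin's transfer principle relates the limits of Wigner and free Poisson multiple integrals with the same kernels, in a way that depends on the parity of the order. We show that the two integrals can already be compared for each fixed mirror-symmetric square-integrable kernel. For every order and every $p\in[3,\infty]$, the $L^p$ norm of the Wigner integral is at most that of the free Poisson integral. For even orders, the comparison holds for all test functions whose second derivative is convex and bounded below. If moreover the fourth moments are finite, the Zolotarev distance of order four between the two laws is exactly $1/24$ of their difference. These results follow from a representation theorem of Bessis–Moussa–Villani type: two classical random variables encode, through their linear combinations, the law of the Wigner integral and the laws of the normalized free Poisson integrals at all intensities. The proof uses a Szegő formula for von Neumann algebras whose product depends affinely on a parameter.

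## 1. Introduction and background

### 1.1. Overview

Let $(\mathscr A,\varphi)$ be a tracial $W^*$-probability space carrying a semicircular measure $S$ and a centered free Poisson measure $\hat N$ on $\mathbb R_+$, both controlled by the Lebesgue measure $\mu$. A function $f\in L^2(\mathbb R_+^q)$ is *mirror symmetric* if it coincides with $f^*(t_1,\dots,t_q)=\overline{f(t_q,\dots,t_1)}$. Such a function defines two self-adjoint random variables with mean zero and variance $\|f\|^2$: the Wigner integral $I_q^S(f)$ [2] and the free Poisson integral $I_q^{\hat N}(f)$ [5]. The second one may be unbounded.

Both families obey fourth moment theorems. For semicircular limits, these are due to Kemp, Nourdin, Peccati and Speicher [12] and to Bourguin and Peccati [5]. For the centered free Poisson law $Z(\lambda)$ of rate $\lambda$, they are due to Nourdin and Peccati [15] and to Bourguin [4]. The last paper also links the two families. In the next statement, convergence means convergence of all moments, and *tamed* refers to a boundedness condition on the diagram integrals of $|f_n|$ (see [4, Definition 2.1]).

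**Theorem 1.1 (Bourguin [4, Theorems 1.5 and 1.8]).** *Let $(f_n)$ be a tamed sequence of mirror-symmetric functions in $L^2(\mathbb R_+^q)$ with $\|f_n\|^2=\lambda>0$, and suppose that $I_q^{\hat N}(f_n)$ converges to $Z(\lambda)$. Then $I_q^S(f_n)$ converges to $Z(\lambda)$ when $q$ is even, and to the semicircular law of variance $\lambda$ when $q$ is odd.*

The proof sorts the terms of each moment by the number of star contractions they contain. The terms with no star contraction form the Wigner moment and, for even $q$, all the others disappear in the limit. This raises a question about a *fixed* kernel. Do the discarded terms have a sign? More generally, are the laws of $I_q^S(f)$ and $I_q^{\hat N}(f)$ ordered, and what is the role of parity?

Our answer also covers sums of multiple integrals. From now on, a *kernel* is a family $f=(f_q)_{q\ge1}$ of mirror-symmetric functions $f_q\in L^2(\mathbb R_+^q)$ such that
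$$0<\lambda:=\|f\|^2=\sum_q\|f_q\|^2<\infty .$$
We put $I^S(f)=\sum_q I_q^S(f_q)$ and $I^{\hat N}(f)=\sum_q I_q^{\hat N}(f_q)$. We say that $f$ *has even orders* if $f_q=0$ for all odd $q$, and that it *has odd orders* if $f_q=0$ for all even $q$. A single multiple integral always falls into one of these two cases.

Let $\mathscr C$ be the class of real functions $h\in C^2(\mathbb R)$ such that $h''$ is convex and bounded below. It contains $e^{tx}$, as well as $|x-c|^p$ and $(x-c)_+^p$ for $p\geq 3$. For $h\in\mathscr C$ and a square-integrable self-adjoint $F$, the quantity $\varphi(h(F))$ is well defined in $(-\infty,+\infty]$.

**Theorem 1.2.** *Let $f$ be a kernel and let $h\in\mathscr C$. Assume either that $f$ has even orders, or that $f$ has odd orders and $h$ is an even function. Then*
$$\varphi\big(h(I^S(f))\big)\le\varphi\big(h(I^{\hat N}(f))\big).\tag{1}$$
*In particular, whenever $f$ has even orders or odd orders,*
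$$\|I^S(f)\|_p\le\|I^{\hat N}(f)\|_p,\qquad 3\le p\le\infty.\tag{2}$$

**Remark 1.3.** For $p=4$ and a bounded function with bounded support, (2) can be read from the product formula. The classical analogue of (1) fails already in order two. Indeed, let $\hat\eta$ be a compensated classical Poisson measure, and let $E,E'$ be disjoint sets of measure one. Then $\hat\eta(E)\hat\eta(E')$ has third moment $1$, while its Gaussian counterpart has third moment $0$. Hence the inequality is violated by $h(x)=(K-x)_+^3$ for large $K$.

To prove Theorem 1.2 we let the intensity vary. For real $\beta\ne0$, set
$$I^\beta(f)=\sum_q\beta^q\,I_q^{\hat N}\big(f_q(\beta^2\,\cdot\,)\big),\qquad\text{and put}\qquad I^0(f)=I^S(f).\tag{3}$$
Thus $I^\beta$ is the multiple integral for a centered free Poisson measure with jumps of size $\beta$ and intensity $\beta^{-2}$, and $I^1=I^{\hat N}$. Our main structural result describes how the law of $I^\beta(f)$ depends on $\beta$.

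**Theorem 1.4.** *For every kernel $f$ there is a classical random vector $(U,V)$ in $\mathbb R^2$, unique in law, such that*
$$\varphi\big(h(I^\beta(f))\big)=h(0)+\frac\lambda2\,\mathbb E\big[h''(U+\beta V)\big]\tag{4}$$
*for all $\beta\in\mathbb R$ and all $h\in C^2(\mathbb R)$ for which $h''$ is bounded below or $h''(U+\beta V)$ is integrable. If $f$ has even orders, then $(U,V)$ has the same law as $(U,-V)$. If $f$ has odd orders, it has the same law as $(-U,V)$.*

Parity therefore decides which reflection preserves the law of $(U,V)$. For even orders, replacing $S$ by $\hat N$ amounts to adding a conditionally symmetric noise to $U$.

The first consequence is a transfer principle for arbitrary limit laws. Define the Zolotarev distances
$$\zeta_k(F,F')=\sup\big\{|\varphi(h(F))-\varphi(h(F'))| : h\in C^k(\mathbb R),\ \|h^{(k)}\|_\infty\le1\big\},$$
and write $\Delta(f)=\varphi(I^{\hat N}(f)^4)-\varphi(I^S(f)^4)$.

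**Corollary 1.5.** *Let $f$ be a kernel with even orders or odd orders, such that $\varphi(I^{\hat N}(f)^4)<\infty$.*

*(i) If $f$ has even orders, the first three moments of $I^{\hat N}(f)$ and $I^S(f)$ agree, and*
$$\zeta_4\big(I^{\hat N}(f),I^S(f)\big)=\Delta(f)/24 .$$

*(ii) In both cases, $\zeta_3\big(I^{\hat N}(f),I^S(f)\big)\le\sqrt{\lambda\Delta(f)/24}$.*

*(iii) Let $(f^{(n)})$ be a sequence of such kernels, with bounded norms and $\Delta(f^{(n)})\to0$. Then the laws of $I^{\hat N}(f^{(n)})$ converge weakly to a probability measure $\nu$ if and only if the laws of $I^S(f^{(n)})$ do.*

The constants do not depend on the orders, the orders may grow with $n$, and no tameness is required.

The second consequence concerns the terms discarded in [4]. Let $f\in L^2(\mathbb R_+^q)$ be non-zero, mirror symmetric and bounded, with bounded support. The diagram formula of [5] reads
$$\varphi\big(I_q^{\hat N}(f)^m\big)=\sum_\sigma\int f_\sigma\,d\mu^{|\sigma|},\qquad m\geq2.\tag{5}$$
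Here $\sigma$ runs over the non-crossing partitions of $\{1,\dots,mq\}$ without singletons whose blocks meet each of the $m$ consecutive intervals of length $q$ at most once. The function $f_\sigma$ is obtained from $f^{\otimes m}$ by identifying the variables in each block. Let $D_{m,j}$ be the part of (5) in which $mq-2|\sigma|=j$. It collects the terms with exactly $j$ star contractions.

**Corollary 1.6.** *For such an $f$ and $0\le j\le m-2$,*
$$D_{m,j}=\lambda\binom m2\binom{m-2}{j}\,\mathbb E\big[U^{m-2-j}V^j\big].$$
*In particular, $D_{m,j}\ge0$ whenever $m$ is even.*

Individual diagrams can be negative. For $q=1$ and $m=8$, one of them equals $\int f^3d\mu\int f^5d\mu$.

The third consequence is that semicircular entries are extremal for homogeneous sums in freely infinitely divisible variables.

**Corollary 1.7.** *Let $Q(x)=\sum c(i_1,\dots,i_q)\,x_{i_1}\cdots x_{i_q}$ be a self-adjoint polynomial in $n$ non-commuting variables, where $c$ vanishes whenever two consecutive indices are equal. Let $Y_1,\dots,Y_n$ be free, bounded, centered, freely infinitely divisible variables of variance one, and let $s_1,\dots,s_n$ be free standard semicircular variables. If $h\in\mathscr C$, and $q$ or $h$ is even, then*
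$$\varphi\big(h(Q(s_1,\dots,s_n))\big)\le\varphi\big(h(Q(Y_1,\dots,Y_n))\big).$$

The hypotheses of Theorem 1.2 are sharp in the following sense.

**Proposition 1.8.**

*(i) Let $1\le p\le\infty$. The inequality in (2) holds for all kernels with even orders if and only if $p=2$ or $p\ge3$.*

*(ii) For kernels mixing even and odd orders, (2) can fail at $p=4$. In every odd order, (1) fails for some kernel and some $h\in\mathscr C$.*

*(iii) Let $q$ be even and $h\in C^4(\mathbb R)$. If every translate of $h$ satisfies (1) for all bounded kernels of order $q$ with bounded support, then $h''$ is convex.*

Our counterexamples for $2<p<3$ involve several even orders. We do not know whether (2) holds in that range for a single multiple integral.

The closest precedent for Theorem 1.4 is Heinävaara's tracial joint spectral measure [8]. It represents the traces of functions of $xA+yB$, for Hermitian matrices $A$ and $B$, by a positive measure on the plane. It implies Stahl's theorem [19], formerly the Bessis–Moussa–Villani conjecture, which Păunescu, Rădulescu and Thom [16] have extended to finite von Neumann algebras. These results concern two operators and one fixed trace. In our problem the algebra changes with $\beta$, and the relevant state is not a trace on the algebra generated by the two operators (Remark 2.1).

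We borrow from [8] the idea of computing a planar Fourier transform along lines, which produces an integral of a logarithmic determinant. To find the sign of that integral we prove a Szegő formula for the varying algebras. Its proof adapts the orthogonality argument of Helson and Lowdenslager [10]; see [1, 3] for the theory in subdiagonal algebras.

The order appearing in (1) was used by Heinävaara [9] to compare free and classical convolutions, and Soong [18] studies higher convex orders under free convolution. Those papers deal with sums of variables. For polynomials of higher degree, Junge, Parcet and Xu [11] estimate $L^p$ norms up to constants depending on the degree, and Deya and Nourdin [6] prove an invariance principle under a small influence condition. For a classical Poisson–Gaussian invariance principle, see Milesis and Zheng [13].

### 1.2. Plan

In Section 2 we realize all the integrals $I^\beta(f)$ on one Hilbert space and collect two analytic tools. The results above are proved in Section 3. The positivity statement on which they depend, Lemma 4.3, is established in Section 4 together with the Szegő formula.

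## 2. Preliminaries

### 2.1. The free Poisson algebra with variable intensity

Let $\mathcal F=\mathbb C\Omega\oplus\bigoplus_{q\ge1}L^2(\mathbb R_+^q)$, where $\Omega=\Omega^*$ is a unit vector, and set $I^\beta(\Omega)=1$. Inner products are linear in the first argument.

Let $f\in L^2(\mathbb R_+^m)$ and $g\in L^2(\mathbb R_+^n)$ be bounded with bounded support. Their arc and star contractions are $f\overset{0}{\frown}g=f\otimes g$ and, for $1\le k\le m\wedge n$,
$$(f\overset{k}{\frown}g)(\mathbf t,\mathbf t')=\int f(\mathbf t,s_k,\dots,s_1)\,g(s_1,\dots,s_k,\mathbf t')\,ds,$$
$$(f\star_k^{k-1}g)(\mathbf t,r,\mathbf t')=\int f(\mathbf t,r,s_{k-1},\dots,s_1)\,g(s_1,\dots,s_{k-1},r,\mathbf t')\,ds.$$

We use the following facts from [2] and [5, Section 3], which are stated there for $\beta=0$ and $\beta=1$. The map $I^\beta$ is an isometry from $\mathcal F$ into $L^2(\mathscr A,\varphi)$, and $I^\beta(x)^*=I^\beta(x^*)$. For $f$ and $g$ as above, $I^\beta(f)$ and $I^\beta(g)$ are bounded operators, and
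$$I^\beta(f)\,I^\beta(g)=I^\beta\Big(\sum_{k=0}^{m\wedge n}f\overset{k}{\frown}g+\beta\sum_{k=1}^{m\wedge n}f\star_k^{k-1}g\Big).\tag{6}$$
These facts extend to every real $\beta$ through (3), since the dilation multiplies the two contractions of index $k$ by $\beta^{-2k}$ and $\beta^{-2(k-1)}$ respectively. The essential feature of (6) is that the argument of $I^\beta$ on the right is *affine* in $\beta$.

Fix disjoint bounded Borel sets $E_1,\dots,E_n$ of positive measure. Let $\mathcal D$ be the linear span of $\Omega$ and of all tensors $\mathbf 1_{E_{i_1}}\otimes\cdots\otimes\mathbf 1_{E_{i_q}}$, and let $\mathcal H$ be its closure in $\mathcal F$. A kernel is *elementary* if it belongs to $\mathcal D$ for some choice of the sets. Every kernel is a limit in $\mathcal F$ of elementary kernels.

By (6), $I^\beta(\mathcal D)$ is a unital $*$-algebra of bounded operators. For $x\in\mathcal D$, we use the isometry $I^\beta$ to transport left and right multiplication by $I^\beta(x)$ to bounded operators $L_\beta(x)$ and $R_\beta(x)$ on $\mathcal H$. They satisfy
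$$L_\beta(x)\Omega=R_\beta(x)\Omega=x,\qquad L_\beta(x)^*=L_\beta(x^*),\qquad R_\beta(x)^*=R_\beta(x^*).$$
Formula (6) gives, on $\mathcal D$ and hence on $\mathcal H$,
$$L_\beta(x)=(1-\beta)L_0(x)+\beta L_1(x),\qquad R_\beta(x)=(1-\beta)R_0(x)+\beta R_1(x).\tag{7}$$

Let $\mathscr M_\beta$ be the von Neumann algebra generated by $L_\beta(\mathcal D)$. It is a tracial von Neumann algebra acting on its own $L^2$ space. Thus $T\mapsto\langle T\Omega,\Omega\rangle$ is a faithful normal tracial state on $\mathscr M_\beta$, which we still denote by $\varphi$. By the commutation theorem [20, Section V.2], $\mathscr M_\beta$ is the commutant of the unital $*$-algebra $R_\beta(\mathcal D)$. If $x=x^*$, then $L_\beta(x)$ and $I^\beta(x)$ have the same law.

**Remark 2.1.** Write $L_\beta(f)=A+\beta B$. Then $B\Omega=0$. For $f=\mathbf 1_{[0,1]}$ we also have $Bf=f$, so that $\langle ABA\Omega,\Omega\rangle=1$ whereas $\langle A^2B\Omega,\Omega\rangle=0$. The state is therefore not tracial on the algebra generated by $A$ and $B$.

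### 2.2. Hardy spaces

We identify the Hardy spaces $H^p$ of the upper half-plane with their boundary values on $\mathbb R$; see [7]. The orthogonal complement of $H^2$ in $L^2(\mathbb R)$ is $\overline{H^2}$. A product of two functions of $H^2$ belongs to $H^1$, and every function of $H^1$ has integral zero.

Let $\mathbf L^2=L^2(\mathbb R,d\beta;\mathcal H)$. Let $\mathbf H^2$ be the closed subspace of those $u$ for which $\langle u(\cdot),y\rangle\in H^2$ for every $y\in\mathcal H$. We need two facts.

**(H1)** If $u\in\mathbf H^2$ and $v\in\mathbf L^2$ is orthogonal to $\mathbf H^2$, then $\langle y,v(\cdot)\rangle\in H^2$ for every $y\in\mathcal H$, and $\langle u(\cdot),v(\cdot)\rangle\in H^1$. The second claim follows by expanding in an orthonormal basis of $\mathcal H$, the resulting series being convergent in $L^1(\mathbb R)$.

**(H2)** If $T_0,T_1$ are bounded operators on $\mathcal H$, $\operatorname{Im}\zeta<0$ and $u\in\mathbf H^2$, then $(T_0+\beta T_1)u/(\beta-\zeta)\in\mathbf H^2$. Indeed, $1/(\beta-\zeta)$ and $\beta/(\beta-\zeta)$ belong to $H^\infty$.

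### 2.3. The centered equilibrium transform

Let $\nu$ be a centered law on $\mathbb R$ with variance $\lambda\in(0,\infty)$. Define a probability measure $\nu^\sharp$ by
$$\int g\,d\nu^\sharp=\frac2\lambda\int_{\mathbb R}x^2\int_0^1(1-r)\,g(rx)\,dr\,\nu(dx).\tag{8}$$
This transform is used in Stein's method [17]. By Taylor's formula and the Fubini–Tonelli theorem,
$$\int h\,d\nu=h(0)+\frac\lambda2\int h''\,d\nu^\sharp\tag{9}$$
for every $h\in C^2(\mathbb R)$ such that $h''$ is bounded below or $\nu^\sharp$-integrable.

## 3. Proof of the main results

### 3.1. Proof of Theorem 1.4

Let $\nu_\beta$ be the law of $I^\beta(f)$. By (9), the identity (4) is equivalent to the statement that
$$U+\beta V\ \text{ has law }\ \nu_\beta^\sharp\quad\text{for every }\beta\in\mathbb R.\tag{10}$$

*Step 1: elementary kernels.* Let $f\in\mathcal D$. By (7), $F_\beta:=L_\beta(f)=A+\beta B$, where $A$ and $B$ are bounded and self-adjoint. Put $k(x)=\int_0^1(1-r)e^{irx}dr$, so that $x^2k(x)=1+ix-e^{ix}$, and define
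$$\psi(s,t)=\langle k(sA+tB)f,f\rangle,\qquad(s,t)\in\mathbb R^2.$$
The function $\psi$ is bounded and continuous, and $\psi(0,0)=\lambda/2$. Since $f=F_\beta\Omega$ and $\nu_\beta$ is centered, we have for $\alpha\ne0$
$$\psi(\alpha,\alpha\beta)=\int x^2k(\alpha x)\,\nu_\beta(dx)=\frac1{\alpha^2}\int(1-e^{i\alpha x})\,\nu_\beta(dx).\tag{11}$$
By (8), the middle term is $\lambda/2$ times the characteristic function of $\nu_\beta^\sharp$ at $\alpha$. It is therefore enough to show that $\psi$ is positive definite. Bochner's theorem will then provide a vector $(U,V)$ with characteristic function $2\psi/\lambda$, and this vector satisfies (10).

Let $\varepsilon>0$ and $\psi_\varepsilon(s,t)=\psi(s,t)e^{-\varepsilon\sqrt{s^2+t^2}}$. Fix $(a,b)\in\mathbb R^2$, and write $z=a+b\beta$ and $\delta=\varepsilon\sqrt{1+\beta^2}$. The change of variables $(s,t)=(\alpha,\alpha\beta)$ has Jacobian $|\alpha|$, so (11) gives
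$$\iint\psi_\varepsilon(s,t)e^{-i(as+bt)}\,ds\,dt=\int_{\mathbb R}d\beta\int_{\mathbb R}d\alpha\int\frac{e^{-i\alpha z}-e^{-i\alpha(z-x)}}{|\alpha|}\,e^{-\delta|\alpha|}\,\nu_\beta(dx).$$
For fixed $\beta$ the last integrand is bounded by $|x|e^{-\delta|\alpha|}$, so we may integrate in $\alpha$ first. From the elementary formula
$$2\int_0^\infty\frac{1-\cos\alpha y}{\alpha}\,e^{-\delta\alpha}\,d\alpha=\log\Big(1+\frac{y^2}{\delta^2}\Big)$$
we obtain
$$\iint\psi_\varepsilon(s,t)e^{-i(as+bt)}\,ds\,dt=\int_{\mathbb R}\varphi\Big(\log\frac{(z-F_\beta)^2+\varepsilon^2(1+\beta^2)}{z^2+\varepsilon^2(1+\beta^2)}\Big)\,d\beta .$$
The right-hand side is non-negative by Lemma 4.3.

Thus $\psi_\varepsilon$ is a bounded, continuous and integrable function with a non-negative Fourier transform. That transform is then integrable, and Fourier inversion shows that $\psi_\varepsilon$ is positive definite. Letting $\varepsilon\to0$, we conclude that $\psi$ is positive definite.

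*Step 2: general kernels.* Choose elementary kernels $f^{(n)}\to f$ with $\|f^{(n)}\|^2=\lambda$. Let $\nu_{n,\beta}$ and $(U_n,V_n)$ be the corresponding laws and vectors. By the resolvent identity and the isometry property, the Cauchy transforms of $\nu_{n,\beta}$ and $\nu_\beta$ at a non-real point $\zeta$ differ by at most $\|f^{(n)}-f\|/|\operatorname{Im}\zeta|^2$. Hence $\nu_{n,\beta}\to\nu_\beta$ weakly.

All these laws have second moment $\lambda$, so the measures $x^2\nu_{n,\beta}(dx)$ also converge weakly to $x^2\nu_\beta(dx)$. By (8), $\nu_{n,\beta}^\sharp\to\nu_\beta^\sharp$ weakly for every $\beta$. The cases $\beta=0$ and $\beta=1$ show that $(U_n,V_n)$ is tight, and any limit point satisfies (10).

*Step 3: uniqueness and symmetry.* Condition (10) determines the characteristic function of $(U,V)$ at all points $(s,t)$ with $s\ne0$, and hence everywhere by continuity. This proves uniqueness.

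If $f$ has even orders, then $I^{-\beta}(f)=I^\beta(f)$ by (3), so $(U,-V)$ also satisfies (10). If $f$ has odd orders, then $I^{-\beta}(f)=-I^\beta(f)$ for $\beta\neq0$. Since the transform (8) commutes with $x\mapsto-x$, the variable $-(U-\beta V)$ has law $\nu_\beta^\sharp$. The characteristic functions of $(-U,V)$ and $(U,V)$ therefore agree off the axes, and hence everywhere. ∎

### 3.2. Proof of Theorem 1.2

The function $\Phi(\beta)=\mathbb E[h''(U+\beta V)]$ takes values in $(-\infty,+\infty]$, and it is convex because $h''$ is convex. It is also even. When $f$ has even orders, this follows from the symmetry of $(U,V)$. When $f$ has odd orders and $h$ is even, we have
$$\Phi(\beta)=\mathbb E[h''(-U+\beta V)]=\mathbb E[h''(U-\beta V)]=\Phi(-\beta).$$
Consequently $\Phi$ is non-decreasing on $[0,\infty)$. By (4), the inequality $\Phi(0)\le\Phi(1)$ is (1). Taking $h(x)=|x|^p$ gives (2) for $3\le p<\infty$, and the case $p=\infty$ follows by letting $p\to\infty$. ∎

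The proof shows more: $\varphi(h(I^\beta(f)))$ is a non-increasing function of the intensity $\beta^{-2}$.

### 3.3. Proof of Corollary 1.5

For $h(x)=x^4$, formula (4) reads $\varphi(I^\beta(f)^4)=6\lambda\,\mathbb E[(U+\beta V)^2]$. This is finite for $\beta=1$, and by symmetry for $\beta=-1$. Hence $U$ and $V$ are square integrable, and (4) applies to every $h$ whose third or fourth derivative is bounded. Either symmetry gives $\mathbb E[UV]=0$, so that
$$\Delta(f)=6\lambda\,\mathbb E[V^2].$$

(i) Here $\mathbb E[V]=0$, so the third moments agree by (4). The first two moments are $0$ and $\lambda$ on both sides. If $\|h^{(4)}\|_\infty\le1$, then $\mathbb E[Vh'''(U)]=0$ by symmetry, and therefore
$$\big|\varphi(h(I^{\hat N}(f)))-\varphi(h(I^S(f)))\big|=\frac\lambda2\,\big|\mathbb E[h''(U+V)-h''(U)-Vh'''(U)]\big|\le\frac\lambda4\,\mathbb E[V^2]=\frac{\Delta(f)}{24}.$$
Equality holds for $h(x)=x^4/24$.

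(ii) If $\|h'''\|_\infty\le1$, the same difference is at most
$$\frac\lambda2\,\mathbb E|V|\le\frac\lambda2\sqrt{\frac{\Delta(f)}{6\lambda}}=\sqrt{\frac{\lambda\Delta(f)}{24}}.$$

(iii) Apply (ii) to multiples of $\cos(tx)$ and $\sin(tx)$. The difference of the two characteristic functions tends to zero pointwise, and Lévy's continuity theorem concludes the proof. ∎

**Remark 3.1.** The square root in (ii) cannot be improved. For $f=T^{-1/2}\mathbf 1_{[0,T]}$ we have $\lambda=1$ and $\Delta(f)=1/T$, and the third moments differ by $T^{-1/2}$. Hence $\zeta_3\ge\sqrt{\Delta(f)}/6$.

### 3.4. Proof of Corollary 1.6

The operators $I^0(f)$ and $I^1(f)$ are bounded, so $U$ and $V$ are bounded by (8) and (10). For $\beta\ne0$, apply (5) to the dilated function in (3), and apply (4) to $h(x)=x^m$. This gives
$$\sum_\sigma\beta^{mq-2|\sigma|}\int f_\sigma\,d\mu^{|\sigma|}=\varphi\big(I^\beta(f)^m\big)=\lambda\binom m2\,\mathbb E\big[(U+\beta V)^{m-2}\big].$$
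The formula for $D_{m,j}$ follows by comparing coefficients. Now let $m$ be even. If $j$ is odd, the sum defining $D_{m,j}$ is empty. If $j$ is even, then $U^{m-2-j}V^j\ge0$. ∎

### 3.5. Proof of Corollary 1.7

We may assume that $Q\ne0$. By the free Lévy–Khintchine formula [14, Lecture 13], there are probability measures $\rho_i$, supported in some interval $[-K,K]$ with $K\ge1$, such that the free cumulants of $Y_i$ are $\kappa_{k+2}(Y_i)=\int x^k\rho_i(dx)$ for $k\geq 0$.

Suppose first that each $\rho_i$ has finite support and no atom at $0$. Choose real simple functions $g_i$, with disjoint bounded supports, such that $\mu(g_i=x)=\rho_i(\{x\})/x^2$ for all $x\ne0$. Then $(I_1^{\hat N}(g_i))_i$ has the same joint distribution as $(Y_i)_i$, and $(I_1^S(g_i))_i$ is a free standard semicircular family. By (6) and the assumption on $c$, evaluating $Q$ on these two families gives $I_q^{\hat N}(f)$ and $I_q^S(f)$, where
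$$f=\sum c(i_1,\dots,i_q)\,g_{i_1}\otimes\cdots\otimes g_{i_q}.$$
The claim then follows from Theorem 1.2.

In general, approximate each $\rho_i$ weakly by measures of this kind supported in $[-K,K]$. The joint moments of the approximating variables converge to those of $(Y_i)_i$. Their norms are at most $4K$, by the moment–cumulant formula and the bound $4^k$ on the number of non-crossing partitions of $k$ points. The laws of $Q$ therefore converge weakly within a fixed compact set, and the inequality passes to the limit. ∎

### 3.6. Proof of Proposition 1.8

Write $e_q=\mathbf 1_{[0,1]^q}$. By (6), $\Delta(e_q)=q$.

(i) The case $p=2$ is the isometry property, and the case $p\ge3$ is Theorem 1.2.

Let $p<2$, and take $f=t^{-1}\mathbf 1_{[0,t]^2}$ with $t<1$. The law of $I_2^S(f)$ does not depend on $t$. On the other hand, $I_2^{\hat N}(f)=t^{-1}(X^2-X-t)$, where $X=\hat N([0,t])$ has an atom of mass $1-t$ at $-t$. So $I_2^{\hat N}(f)$ has an atom of mass at least $1-t$ at $t$, and its $L^2$ norm is one. By Hölder's inequality, its $L^p$ norm tends to zero as $t\to0$.

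Now let $2<p<3$. For $\beta\in\{0,1\}$, put $G_\beta=I^\beta(e_2)$. The first three free cumulants of $G_0$ and $G_1$ agree, and $\kappa_4(G_1)-\kappa_4(G_0)=2$. Let $s$ be a standard semicircular variable free from $G_\beta$, and let $\pi$ be a spectral projection of $|s|$ with trace $1/2$. Set
$$Y_\beta=2\pi-1+\varepsilon\,\pi G_\beta\pi .$$
For small $\varepsilon>0$,
$$\varphi(|Y_\beta|^p)=1+\sum_{k\ge1}\binom pk\varepsilon^k\varphi\big((\pi G_\beta)^k\big),\qquad\varphi\big((\pi G_\beta)^k\big)=\sum_{\sigma\in NC(k)}\kappa_\sigma(G_\beta)\,2^{|\sigma|-k-1},$$
where the second identity is the formula for moments of a product of free variables [14, Lecture 14]. It follows that
$$\varphi(|Y_1|^p)-\varphi(|Y_0|^p)=\frac18\binom p4\varepsilon^4+O(\varepsilon^5).$$
Since $\binom p4<0$, we can fix $\varepsilon$ such that $\|Y_1\|_p<\|Y_0\|_p$. By Hölder's inequality, this remains true when $\pi$ is replaced by $P(s)$, where $P$ is a real even polynomial with $\varphi(P(s))=1/2$ and $\|P(s)-\pi\|_6$ small enough. We make this replacement.

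Let $a_T=T^{-1/2}\mathbf 1_{(1,1+T]}$. There are finitely many real numbers $c_k$, independent of $T$, such that $g=\sum_kc_ka_T^{\otimes2k}$ satisfies $I^0(g)=P(I^0(a_T))$. Here $a_T^{\otimes0}=\Omega$ and $c_0=1/2$. Then
$$f=2g-\Omega+\varepsilon\,g\otimes e_2\otimes g$$
is a kernel with even orders. By (6),
$$I^\beta(f)=2I^\beta(g)-1+\varepsilon\,I^\beta(g)\,G_\beta\,I^\beta(g),$$
and $I^\beta(g)$ is free from $G_\beta$. In particular, $I^0(f)$ has the law of $Y_0$.

By (6) again, $I^1(g)$ is a polynomial in $I^1(a_T)$, of fixed degree, whose coefficients tend to those of $P$ as $T\to\infty$. The variable $I^1(a_T)$ stays bounded and converges in moments to $s$. Hence $\|I^1(f)\|_p\to\|Y_1\|_p$, and (2) fails for large $T$.

(ii) Let $f=e_1-e_2$. Formula (6) gives
$$I^S(f)^2=I^S(2\Omega-2e_1+2e_2-2e_3+e_4),\qquad I^{\hat N}(f)^2=I^{\hat N}(2\Omega-e_3+e_4).$$
The fourth moments are therefore $17$ and $6$ respectively.

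Next let $q$ be odd and $f=-e_q$. The third moments of $I_q^S(f)$ and $I_q^{\hat N}(f)$ are $0$ and $-1$. Both variables are bounded, so (1) fails for $h(x)=(x+K)_+^3$ when $K$ is large.

(iii) Apply (1) to $h(c+\cdot)$ and the kernel $\varepsilon e_q$. The first three moments agree, so Taylor's formula gives
$$0\le\frac q{24}\,h^{(4)}(c)\,\varepsilon^4+o(\varepsilon^4).$$
Hence $h^{(4)}(c)\ge0$ for every $c$. ∎

## 4. Auxiliary lemmas

We work in the setting of Sections 2.1 and 2.2, and we often omit the variable $\beta$. A norm-continuous function $w$ from $\mathbb R$ to the bounded operators on $\mathcal H$ is called *admissible* if:

- $w(\beta)$ is a self-adjoint element of $\mathscr M_\beta$ for each $\beta$;
- there are constants $0<c\le C$ such that $c\le1+w(\beta)\le C$ for all $\beta$;
- $w\Omega\in\mathbf L^2$.

If $w$ is admissible, so is $tw$ for every $t\in[0,1]$.

**Lemma 4.1.** *Let $w$ be admissible and put $W=1+w$. Let $u\in\mathbf H^2$ be such that $v=Wu+w\Omega$ is orthogonal to $\mathbf H^2$, and set $\xi=\Omega+u$. Then, for almost every $\beta$,*
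$$\langle T\xi(\beta),\xi(\beta)\rangle=\varphi\big(TW(\beta)^{-1}\big)\qquad\text{for all }T\in\mathscr M_\beta .$$

*Proof.* Note that $W\xi=\Omega+v$. Fix $x=x^*\in\mathcal D$ and define
$$g(\beta)=\langle R_\beta(x)\xi,W\xi\rangle-\langle x,\Omega\rangle .$$
The operators $R_\beta(x)$ and $W(\beta)$ are self-adjoint and commute, so $g$ is real valued. Since $R_\beta(x)\Omega=x$, we have
$$g=\langle x,v\rangle+\langle u,x\rangle+\langle R_\beta(x)u,v\rangle .$$

Let $\operatorname{Im}\zeta<0$. The first two terms belong to $H^2$, and so does $1/(\beta-\zeta)$. By (7) and (H2), $R_\beta(x)u/(\beta-\zeta)$ belongs to $\mathbf H^2$. Together with (H1), this shows that $g/(\beta-\zeta)\in H^1$, so its integral is zero. Taking imaginary parts, we get
$$\int_{\mathbb R}\frac{g(\beta)}{|\beta-\zeta|^2}\,d\beta=0\qquad\text{whenever }\operatorname{Im}\zeta<0.$$
The Poisson integral of $g$ thus vanishes identically, and $g=0$ almost everywhere.

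The space $\mathcal D$ is the linear span of countably many elements with $x=x^*$. Hence, for every $\beta$ outside a single null set, the vector $\eta=W(\beta)^{1/2}\xi(\beta)$ satisfies
$$\langle R\eta,\eta\rangle=\langle R\Omega,\Omega\rangle\qquad\text{for all }R\in R_\beta(\mathcal D).$$
Fix such a $\beta$. As $R_\beta(\mathcal D)$ is a $*$-algebra, we have $\|R\eta\|=\|R\Omega\|$ for all its elements. Since $R_\beta(\mathcal D)\Omega=\mathcal D$ is dense, the map $R\Omega\mapsto R\eta$ extends to an isometry $\Theta$ of $\mathcal H$.

This isometry commutes with $R_\beta(\mathcal D)$, so it belongs to $\mathscr M_\beta$. It is unitary, because $\varphi$ is faithful and $\varphi(1-\Theta\Theta^*)=\varphi(1-\Theta^*\Theta)=0$. Finally, $\xi=W^{-1/2}\Theta\Omega$, and for $T\in\mathscr M_\beta$ the trace property gives
$$\langle T\xi,\xi\rangle=\varphi\big(\Theta^*W^{-1/2}TW^{-1/2}\Theta\big)=\varphi(TW^{-1}).\qquad∎$$

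The next lemma is the Szegő formula announced in the introduction.

**Lemma 4.2.** *If $w$ is admissible, then*
$$\int_{\mathbb R}\varphi\big(\log(1+w)-w\big)\,d\beta=\min_{u\in\mathbf H^2}\int_{\mathbb R}\Big(\|u\|^2+\langle w(\Omega+u),\Omega+u\rangle-\varphi(w)\Big)\,d\beta,$$
*and all these integrals converge absolutely.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbf L^2$ onto $\mathbf H^2$. Put $y=\Pi(w\Omega)$, and let $K$ be the bounded self-adjoint operator $u\mapsto\Pi(wu)$ on $\mathbf H^2$. For $t\in[0,1]$ and $u\in\mathbf H^2$, set
$$\mathcal Q_t(u)=\|u\|_{\mathbf L^2}^2+t\big(\langle Ku,u\rangle_{\mathbf L^2}+2\operatorname{Re}\langle y,u\rangle_{\mathbf L^2}\big).$$
Pointwise in $\beta$, we have
$$\langle w(\Omega+u),\Omega+u\rangle-\varphi(w)=\langle wu,u\rangle+2\operatorname{Re}\langle w\Omega,u\rangle .$$
So the integral to be minimized converges absolutely and equals $\mathcal Q_1(u)$.

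Since $1+tK\ge\min(c,1)$, the functional $\mathcal Q_t$ has the unique minimizer $u_t=-t(1+tK)^{-1}y$, which depends smoothly on $t$. Put $m(t)=\mathcal Q_t(u_t)$ and $\xi_t=\Omega+u_t$. Then $m(0)=0$. As $u_t$ is a critical point of $\mathcal Q_t$,
$$m'(t)=\langle Ku_t,u_t\rangle_{\mathbf L^2}+2\operatorname{Re}\langle y,u_t\rangle_{\mathbf L^2}=\int_{\mathbb R}\big(\langle w\xi_t,\xi_t\rangle-\varphi(w)\big)\,d\beta .$$

The definition of $u_t$ says that $(1+tw)u_t+tw\Omega$ is orthogonal to $\mathbf H^2$. We may therefore apply Lemma 4.1 to $tw$, with $T=w(\beta)$, and obtain
$$m'(t)=\int_{\mathbb R}\varphi\big(w(1+tw)^{-1}-w\big)\,d\beta .$$
The integrand equals $-t\varphi(w^2(1+tw)^{-1})$. Its absolute value is at most $\|w\Omega\|^2/\min(c,1)$, which is integrable in $\beta$. We can thus integrate over $t\in[0,1]$ and use Fubini's theorem. Since $\int_0^1w(1+tw)^{-1}dt=\log(1+w)$, the result follows. ∎

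**Lemma 4.3.** *Let $f\in\mathcal D$ be a kernel and put $F_\beta=L_\beta(f)$. For all $a,b\in\mathbb R$ and $\varepsilon>0$,*
$$\int_{\mathbb R}\varphi\Big(\log\frac{(a+b\beta-F_\beta)^2+\varepsilon^2(1+\beta^2)}{(a+b\beta)^2+\varepsilon^2(1+\beta^2)}\Big)\,d\beta\ \ge\ 0,\tag{12}$$
*and the integral converges absolutely.*

*Proof.* Put $z=a+b\beta$ and $D=z^2+\varepsilon^2(1+\beta^2)$. The argument of the logarithm is $1+w$, where
$$w=\frac{F_\beta^2-2zF_\beta}{D}.$$
The polynomial $D$ is comparable to $1+\beta^2$, and $\|F_\beta\|=O(1+|\beta|)$ by (7). Hence $1+w$ is bounded above and below by positive constants. Moreover, $w\Omega=(F_\beta f-2zf)/D$ has norm $O((1+|\beta|)^{-1})$. Thus $w$ is admissible.

Since $\langle f,\Omega\rangle=0$, we have $\varphi(w)=\lambda/D$, which is integrable. By Lemma 4.2, the integral in (12) converges absolutely, and for some $u\in\mathbf H^2$ it equals
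$$\int_{\mathbb R}\big(\|u\|^2+\langle w\xi,\xi\rangle\big)\,d\beta,\qquad\xi=\Omega+u.\tag{13}$$

We now complete the square in (13). As $D$ is a strictly positive quadratic polynomial, we can write $D=|d|^2$ on $\mathbb R$, where
$$d(\beta)=\sqrt{b^2+\varepsilon^2}\,(\beta-\zeta),\qquad\operatorname{Im}\zeta<0.$$
Because $\zeta$ is not real, $\gamma\mapsto\operatorname{Re}(\gamma\bar d\,)$ is a real-linear bijection from $\mathbb C$ onto the real affine functions of $\beta$. Choose $\gamma$ such that $z=\operatorname{Re}(\gamma\bar d\,)$. From $|z|\le|d|$ we get $|\operatorname{Re}(\gamma\bar d/|d|)|\le1$ for all $\beta$. As $\beta$ varies, $\bar d/|d|$ covers an open half of the unit circle, and therefore $|\gamma|\le1$.

Set
$$r=\frac{F_\beta\xi}{d}=\frac fd+\frac{F_\beta u}{d}.$$
By (7) and (H2), $r\in\mathbf H^2$. Since $\langle F_\beta\xi,\xi\rangle$ is real and $z/D=\operatorname{Re}(\gamma/d)$, we have
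$$\langle w\xi,\xi\rangle=\|r\|^2-2\operatorname{Re}\big(\gamma\langle r,\xi\rangle\big).$$
Next, $\langle r,\xi\rangle=\langle r,\Omega\rangle+\langle r,u\rangle$, and
$$\langle r,\Omega\rangle=\frac{\langle\xi,f\rangle}{d}=\frac{\langle u,f\rangle}{d}.$$
This last function is a product of two functions of $H^2$, so its integral vanishes. It follows that (13) is equal to
$$\|u\|_{\mathbf L^2}^2+\|r\|_{\mathbf L^2}^2-2\operatorname{Re}\big(\gamma\langle r,u\rangle_{\mathbf L^2}\big)=\|u-\gamma r\|_{\mathbf L^2}^2+(1-|\gamma|^2)\,\|r\|_{\mathbf L^2}^2\ \ge\ 0.\qquad∎$$
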